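# One Sparsifier for All Label Queries: Optimal Indices for Local Clustering on Labeled Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In label-aware local clustering, each set of query labels defines its own weighted graph. A network with $n$ nodes and $\ell$ labels thus gives rise to $2^\ell$ graphs, and we ask how large an index for all of them must be. For motifs with a fixed number $r$ of nodes, we show that one reweighted set of $O(n\ell^{r-1}/\varepsilon^2)$ motif instances is a $(1\pm\varepsilon)$ spectral sparsifier of the label-aware motif graph of every query. The graph and the labels are arbitrary, and a node may carry any number of labels. The bound is optimal up to a constant factor once $n\ge \mathrm{poly}(\ell)/\varepsilon^2$.

The method also gives $\tilde O(n\ell/\varepsilon^2)$ edges that preserve all cuts of the subgraph induced by every union of $\ell$ given node sets. When each node has one label, $O(nf\log(e\ell/f)/\varepsilon^3)$ edges give a spectral sparsifier that survives the exclusion of any $f$ labels. Finally, the index suffices to approximate the ratio of average label density to motif conductance within $O(\log n)$ in polynomial time.

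## 1 INTRODUCTION

A clustering query on a labeled graph names a seed node and a set of labels, and asks for a well-separated group of nodes that match those labels. The Label-Aware Motif framework (LAM) of [1] answers it by reweighting the graph. Each triangle receives the product, over its three nodes, of the number of query labels on the node. Clusters are then judged by their conductance in the reweighted graph.

The authors of [1] rebuild this graph for each query, because the indices of earlier systems are too large. This raises a basic question: *how much must be stored in advance to know the cuts of every query's graph?*

**Example 1.1.** Label the researchers in a collaboration network with their areas, and take edges as the motif. A query selects the researchers who work in at least one of several areas. Sparsifying each of the $\ell$ areas separately can take about $n\ell$ edges, and misses collaborations between areas. Sparsifying each pair of areas separately can take about $n\ell^2$ edges. We show that about $n\ell$ edges serve all $2^\ell$ combinations.

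**Prior works.** Community search indices [8, 11] support core and truss constraints and do not approximate cuts. Spectral and motif sparsifiers [4, 6, 14] approximate cuts, but for one fixed weighting. A query may switch off almost the entire graph, so a motif that was negligible before the query can become the only one crossing a cut.

**Our work.** We show that the product form of the LAM weights places all queries inside one quadratic form of dimension $O(n\ell^{r-1})$. The obvious linearization has dimension $n\ell^r$. We save a factor $\ell$ by absorbing a node's own score into its potential, so that only the labels of the other $r-1$ nodes need coordinates. Known sparsification theorems can then be applied once, for all queries together.

Our contributions are as follows.

- We construct an index of $O(n\ell^{r-1}/\varepsilon^2)$ motifs that spectrally approximates every query graph. We extend the method to squared embedding similarities, to cuts of label-induced subgraphs, and to label exclusions when each node has boundedly many labels (Section 3).
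- We give a fast construction that loses a logarithmic factor in size. We also give an $O(\log n)$-approximation for the cluster metric of [1] with average label density. Approximation guarantees were left open there. For connected clusters that hold at most a $1/O(\log^2 n)$ fraction of the volume, we obtain $O(\log^4 n)$ using the full graph (Section 4).
- We prove that the index size is optimal for large $n$. The same quantity bounds from below the number of bits in any data structure for these cuts (Section 5).

## 2 PRELIMINARIES & LITERATURE REVIEW

### 2.1 Notations and Problem Formulation

**Notations.** Let $G=(V,E,\mathbb L)$ have $n$ nodes and $\ell=|\mathbb L|$ labels. Node $u$ carries $L(u)\subseteq\mathbb L$. Let $\mathcal M$ be a family of $r$-element subsets of $V$, called motifs, with weights $w_M>0$. Throughout, $r\ge2$ is fixed and $0<\varepsilon\le1/2$. Constants may depend on $r$, and $\tilde O$ hides factors polylogarithmic in $n\ell/\varepsilon$.

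Let $\Delta_M$ be the Laplacian of the clique on $M$, so that $y^\top\Delta_My=\sum_{\{u,v\}\subseteq M}(y_u-y_v)^2$.

**Definition 1 (Motif Graph).** For node scores $p\in\mathbb R_{\ge0}^V$, the motif graph is the weighted graph with Laplacian
$$\Delta(w,p)=\sum_{M\in\mathcal M}w_M\Big(\prod_{u\in M}p_u\Big)\Delta_M .$$

A *label query* $Q\subseteq\mathbb L$ has scores $p_u=|Q\cap L(u)|$. The LAM graph $G_Q$ of [1] takes $\mathcal M$ to be the triangles of $G$, with unit weights. Its Laplacian is $\lambda\Delta(w,p)+(1-\lambda)\Delta_G$, where $\Delta_G$ is the Laplacian of $G$.

We write $d_Q$, $\mathrm{cut}$ and $\mathrm{vol}$ for degrees, cuts and volumes in $G_Q$. Given a seed $s$, the clustering problem is to maximize
$$f_Q(H)=\frac{\rho(H)}{\phi(H)},\qquad \phi(H)=\frac{\mathrm{cut}(H)}{\min(\mathrm{vol}(H),\mathrm{vol}(V\setminus H))}$$
over $s\in H\subsetneq V$. The default choice of $\rho$ is the average label density $\sum_{u\in H}p_u/|H|$.

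**Definition 2 (Index).** An $\varepsilon$-index for a family of score vectors is one weight vector $w'\ge0$ on $\mathcal M$ such that
$$(1-\varepsilon)\Delta(w,p)\preceq\Delta(w',p)\preceq(1+\varepsilon)\Delta(w,p)$$
for every $p$ in the family. Its size is the number of nonzero entries of $w'$. Node labels are stored alongside it.

We use two sparsification theorems.

**Fact A** ([6], extending [4]). *Let $A_1,\dots,A_m$ be positive semidefinite matrices whose sum $A$ has rank at most $D$. A deterministic polynomial-time algorithm finds $s_i\ge0$, of which $O(D/\varepsilon^2)$ are nonzero, with $(1-\varepsilon)A\preceq\sum_is_iA_i\preceq(1+\varepsilon)A$.*

**Fact B** ([15]). *For every linear code of dimension $D$ over $\mathbb F_\pi$ with nonnegatively weighted coordinates, some reweighted set of $\tilde O(D\log\pi/\varepsilon^2)$ coordinates preserves the weighted Hamming weight of every codeword within $1\pm\varepsilon$.*

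### 2.2 Related Work

**Sparsifiers for one graph.** The closest results are Fact A and the motif cut sparsifiers of Kapralov et al. [14]. One can serve all label queries by storing a separate sparsifier for each $r$-tuple of labels. Table 1 compares this with our index. We remove the dependence on the average number of labels per node, which can be as large as $\ell$. When that average is bounded, the separate sparsifiers already attain our bound.

**Table 1: Motifs stored. Here $N=\sum_u|L(u)|\le n\ell$.**

| Method | Label queries served | Size |
|---|---|---|
| Fact A | one | $O(n/\varepsilon^2)$ |
| Fact A for each label tuple | all | $O(N\ell^{r-1}/\varepsilon^2)$ |
| Theorem 3.1 | all | $O(n\ell^{r-1}/\varepsilon^2)$ |
| Lower bound for large $n$ (Theorem 5.1) | all | $\Omega(n\ell^{r-1}/\varepsilon^2)$ |

**Sparsifiers for many graphs.** Zhu et al. [23] study sparsifiers that tolerate failures of individual nodes or edges. Petruschka, Sapir and Tzalik [18] study spanners that tolerate failures of whole color classes. Theorem 3.5 gives spectral sparsifiers under such failures of node colors. The general theories of [5, 15] bound sparsifier size by a dimension or a non-redundancy parameter, which has to be determined for each problem.

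**Related linear algebra.** For $r=2$, our lifted vectors are, up to signs, rows of the bipartite rigidity matrix [13], a relative of Kalai's hyperconnectivity matrix [12]. Their quadratic form is a sheaf Laplacian, and Hansen and Ghrist [10] sparsify such forms. Our new step is to show that this one form contains every query graph.

## 3 THE LIFTING FRAMEWORK

### 3.1 Transformation to One Quadratic Form

We work with a class of queries wider than label queries.

**Definition 3 (Quadratic Scores).** Give each node a feature vector $x_u\in\mathbb R^k$. A quadratic query is a positive semidefinite $k\times k$ matrix $P$, with scores $p_u=x_u^\top Px_u$.

For label queries, take $k=\ell$, let $x_u$ be the indicator of $L(u)$, and let $P$ be the diagonal indicator of $Q$. Taking $P=qq^\top$ instead gives the squared similarity of each node to a query embedding $q$.

Fix an ordering $M=(u_1,\dots,u_r)$ of each motif. The lifted space has one block $\mathbb R^{k^{r-1}}$ for each pair $(i,u)\in[r]\times V$.

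**Definition 4 (The Lifted Form).** Let $b_{M,i}$ be the vector equal to $\bigotimes_{j\ne i}x_{u_j}$ in block $(i,u_i)$ and zero elsewhere. Define
$$A_M=\sum_{i<j}(b_{M,i}-b_{M,j})(b_{M,i}-b_{M,j})^\top,\qquad A=\sum_Mw_MA_M,\qquad D=\operatorname{rank}A .$$

These objects do not depend on the query, and $D\le rnk^{r-1}$. More precisely, $D\le r\sum_uk_u^{r-1}$, where $k_u$ is the dimension spanned by the features of the nodes that share a motif with $u$. For label queries, $k_u$ is at most the number of distinct labels on those nodes.

### 3.2 Theoretical Properties of the Lifting

**Theorem 3.1.** *For all motifs, weights and features, there is an $\varepsilon$-index for all quadratic queries of size*
$$O(D/\varepsilon^2)=O(nk^{r-1}/\varepsilon^2).$$
*It can be computed in deterministic polynomial time. In particular, $O(n\ell^{r-1}/\varepsilon^2)$ motifs suffice for all label queries.*

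The proof rests on the following identity.

**Lemma 3.2.** *For all $q_1,\dots,q_r\in\mathbb R^k$ and $y\in\mathbb R^V$, there is a lifted vector $z$ such that, for every motif $M=(u_1,\dots,u_r)$ and every $i$,*
$$\langle b_{M,i},z\rangle=y_{u_i}\prod_{j=1}^r\langle q_j,x_{u_j}\rangle .\tag{1}$$
*The same holds over any field.*

*Proof.* Let block $(i,u)$ of $z$ be
$$y_u\,\langle q_i,x_u\rangle\bigotimes_{j\ne i}q_j .$$
The vector $b_{M,i}$ is supported on block $(i,u_i)$. Its inner product with $z$ is therefore $y_{u_i}\langle q_i,x_{u_i}\rangle\prod_{j\ne i}\langle q_j,x_{u_j}\rangle$. □

*Proof of Theorem 3.1.* Apply Fact A to the matrices $w_MA_M$. We obtain $w'$ with $O(D/\varepsilon^2)$ nonzero entries such that, for every $z$,
$$\Big|\sum_M(w'_M-w_M)\,z^\top A_Mz\Big|\le\varepsilon\sum_Mw_M\,z^\top A_Mz .\tag{2}$$

The product in (1) does not depend on $i$. Hence the vector of Lemma 3.2 satisfies
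$$z^\top A_Mz=\Big(\prod_{j=1}^r\langle q_j,x_{u_j}\rangle^2\Big)\,y^\top\Delta_My .\tag{3}$$

Now fix $P$ and $y$. Write $P=\sum_{h=1}^kv_hv_h^\top$, so that $p_u=\sum_h\langle v_h,x_u\rangle^2$. For each $(h_1,\dots,h_r)\in[k]^r$, apply Lemma 3.2 with $q_j=v_{h_j}$. Summing (3) over these tuples gives $\big(\prod_{u\in M}p_u\big)\,y^\top\Delta_My$. Summing (2) over the same tuples therefore gives
$$\big|y^\top\Delta(w',p)y-y^\top\Delta(w,p)y\big|\le\varepsilon\,y^\top\Delta(w,p)y .\qquad\square$$

**Corollary 3.3.** *One can store $O(n\ell^2/\varepsilon^2)$ weighted triangles and $O(n/\varepsilon^2)$ weighted edges that give a $(1\pm\varepsilon)$ spectral approximation of $G_Q$ for every $Q$ and every $\lambda\in[0,1]$. All cuts and volumes are preserved within $1\pm\varepsilon$. All conductances and values of $f_Q$ are preserved within a factor $\frac{1+\varepsilon}{1-\varepsilon}$.*

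*Proof.* Combine Theorem 3.1 with a sparsifier of $\Delta_G$ from Fact A. Cuts are values of the Laplacian form on indicator vectors, and degrees are cuts of single nodes. □

### 3.3 Induced Subgraphs and Excluded Labels

A user may want each matching node to count once, however many query labels it carries. Call a motif *active* for $Q$ if each of its nodes has a label in $Q$. A set $S$ *splits* a motif if it contains some but not all of its nodes.

**Theorem 3.4.** *There is a reweighted set of $\tilde O(n\ell^{r-1}/\varepsilon^2)$ motifs that preserves within $1\pm\varepsilon$, for all $Q$ and $S$, the weight of the active motifs split by $S$. In particular, given $\ell$ node sets in a weighted graph, $\tilde O(n\ell/\varepsilon^2)$ reweighted edges preserve all cuts of the subgraph induced by every union of these sets.*

*Proof.* Choose a prime $\pi$ with $\max(\ell,r)<\pi\le2\max(\ell,r)$. Form the vectors $b_{M,i}$ over $\mathbb F_\pi$ from the label indicators. Consider the code whose codeword for a lifted vector $z$ has $M$-th coordinate
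$$\sum_{i=1}^r\langle b_{M,i}-b_{M,1},z\rangle .$$
Its dimension is at most $rn\ell^{r-1}$.

Apply Lemma 3.2 with $q_1=\dots=q_r=\mathbf 1_Q$ and $y=\mathbf 1_S$. The $M$-th coordinate becomes
$$\big(|M\cap S|-r\,\mathbf 1[u_1\in S]\big)\prod_{u\in M}|Q\cap L(u)| .$$
Each factor is an integer of absolute value less than $\pi$. The first is nonzero exactly when $S$ splits $M$. The others are all nonzero exactly when $M$ is active. The quantity to be preserved is thus the weight of a codeword, and Fact B applies. □

For queries that exclude labels, the dependence on $\ell$ becomes logarithmic. For $F\subseteq\mathbb L$, let $p^F_u=1$ if $L(u)\cap F=\emptyset$, and $p^F_u=0$ otherwise.

**Theorem 3.5.** *Suppose each node has at most $a$ labels, where $a$ is a constant, and let $1\le f\le\ell$. The family $\{p^F:|F|\le f\}$ has an $\varepsilon$-index of size*
$$O\Big(\frac n{\varepsilon^2}\Big(\frac{f\log(e\ell/f)}{\varepsilon}\Big)^{a(r-1)}\Big).$$

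*Proof.* Pad each label list to length $a$ with copies of a dummy label that is never excluded. Put $\eta=\varepsilon/(3ar)$ and $\delta=\sqrt\eta/2$.

By the restricted isometry theorem [9, Theorem 9.2], there is a matrix $B$ with $k_0=O(\delta^{-2}f\log(e\ell/f))$ rows and $\ell+1$ columns $g_l$ such that every principal submatrix of $B^\top B-I$ of order at most $f+1$ has norm at most $\delta$. If $|F|\le f$, $l\notin F$, and $c$ is supported on $F$, then
$$|\langle g_l,Bc\rangle|\le\delta\|c\|\le\frac{\delta}{1-\delta}\|g_l\|\,\|Bc\|\le\sqrt\eta\,\|g_l\|\,\|Bc\| .$$

Normalize the $g_l$, and let $\Pi_F$ project onto the orthogonal complement of $\{g_l:l\in F\}$. Then $\|\Pi_Fg_l\|^2$ is zero for $l\in F$ and lies in $[1-\eta,1]$ otherwise.

Let $x_u\in\mathbb R^{k_0^a}$ be the tensor product of the vectors $g_l$ on the list of $u$. The quadratic query $P=\Pi_F^{\otimes a}$ has scores satisfying $(1-\eta)^ap^F_u\le p_u\le p_u^F$. For every weight vector $v\ge0$, it follows term by term that
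$$(1-\varepsilon/3)\,\Delta(v,p^F)\preceq\Delta(v,p)\preceq\Delta(v,p^F).$$
Take an $(\varepsilon/3)$-index $w'$ from Theorem 3.1, and use this comparison for $v=w$ and $v=w'$. The claim follows because $(1-\varepsilon/3)^2\ge1-\varepsilon$ and $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon$. □

For example, give every node its own label. Then every weighted graph has a spectral sparsifier with $O(nf\log(en/f)/\varepsilon^3)$ edges that remains valid after the deletion of any $f$ nodes.

## 4 INDEX CONSTRUCTION AND QUERY PROCESSING

### 4.1 A Fast Construction

If we accept a logarithmic factor in size, the lifted space is needed only in the analysis. Say that $t\in\mathbb L^r$ *matches* $M=(u_1,\dots,u_r)$ if $t_i\in L(u_i)$ for all $i$. Let $\Delta_t=\sum w_M\Delta_M$, summed over the motifs that $t$ matches. Let $R_t$ denote effective resistance in this graph. For a label query $Q$,
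$$\Delta(w,p)=\sum_{t\in Q^r}\Delta_t .\tag{4}$$

**Algorithm 1: Index Construction**

1. For each tuple $t$ that matches some motif, compute estimates $R_t\le\hat R_t\le2R_t$ on the edges of $\Delta_t$.
2. For each motif, set $\sigma_M=w_M\max_t\sum_{\{u,v\}\subseteq M}\hat R_t(u,v)$, where $t$ ranges over the tuples matching $M$. Set $\sigma_M=0$ if there are none.
3. Keep each $M$ independently with probability $\theta_M=\min(1,C\sigma_M\log(n\ell)/\varepsilon^2)$, where $C$ is a large constant. Give a kept motif weight $w_M/\theta_M$.

**Theorem 4.1.** *Suppose the motifs are listed and have unit weights, and let $I=\sum_M\prod_{u\in M}|L(u)|$. Algorithm 1 runs in time $\tilde O(n+|\mathcal M|+I)$. With probability at least $1-1/n$, it returns an $\varepsilon$-index for all label queries of size $O(n\ell^{r-1}\log(n\ell)/\varepsilon^2)$.*

The main point is that the maxima over $\ell^r$ different graphs have a small sum.

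**Lemma 4.2.** *If the estimates in Step 1 are valid, then $\sum_M\sigma_M\le2D$.*

*Proof.* Let $t$ match $M$, and put $b=b_{M,i}-b_{M,j}$. Apply Lemma 3.2 with $q_1,\dots,q_r$ the coordinate vectors of $t_1,\dots,t_r$. For each $y$ we obtain $z$ with $\langle b,z\rangle=y_{u_i}-y_{u_j}$ and $z^\top Az=y^\top\Delta_ty$. Since $b$ lies in the range of $A$,
$$R_t(u_i,u_j)=\max_{y^\top\Delta_ty>0}\frac{(y_{u_i}-y_{u_j})^2}{y^\top\Delta_ty}\le\max_{z^\top Az>0}\frac{\langle b,z\rangle^2}{z^\top Az}=b^\top A^+b .$$
Thus $\sigma_M\le2w_M\operatorname{tr}(A^+A_M)$. These bounds sum to $2\operatorname{tr}(A^+A)=2D$. □

*Proof of Theorem 4.1.* The graphs $\Delta_t$ have $O(I)$ edges in total. The estimator of [21] performs Step 1 in time $\tilde O(I)$, with total failure probability at most $1/(3n)$. Lemma 4.2 and a Chernoff bound give the size, with the same failure probability.

Fix $t$. For a matching motif with $\theta_M<1$, the matrix $(w_M/\theta_M)\Delta_t^{+/2}\Delta_M\Delta_t^{+/2}$ has norm at most its trace. This is at most $\sigma_M/\theta_M=\varepsilon^2/(C\log(n\ell))$. Motifs with $\theta_M=1$ cause no error. By the matrix Chernoff bound [22], $\Delta_t$ is preserved within $1\pm\varepsilon$ except with probability $2n(n\ell)^{-\Omega(C)}$. A union bound over the $\ell^r$ tuples and identity (4) finish the proof. □

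### 4.2 Approximating the Cluster Metric

For the rest of this section, $G$ is connected and $\lambda\in(0,1)$, as in [1]. The arguments apply established tools to its objective. An edge $e$ of a tree on $V$ splits the nodes into a set $C_e$ and its complement. The *tree cost* of $S$ is the sum of $\mathrm{cut}(C_e)$ over the tree edges with exactly one end in $S$.

**Fact C** (Räcke [19]; see [2]). *For a connected weighted graph, one can compute polynomially many trees on its nodes in polynomial time, with the following property. Every set $S$ has tree cost at least $\mathrm{cut}(S)$ in each tree, and at most $O(\log n)\,\mathrm{cut}(S)$ in some tree.*

**Theorem 4.3.** *Let $\rho(H)\ge0$ be any polynomial-time computable function of $|H|$ and $\sum_{u\in H}p_u$. From the labels and the index of Corollary 3.3, one can find an $O(\log n)$-approximate maximizer of $f_Q$ containing the seed in polynomial time.*

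*Proof.* By Corollary 3.3, we may work in the indexed graph at the loss of a constant factor. Let $H^*$ be optimal there. Guess $b$ with
$$b\le\min(\mathrm{vol}(H^*),\mathrm{vol}(V\setminus H^*))<2b .$$
It suffices to try the values $2^jd_Q(u)$ for $u\in V$ and $0\le j\le\log_2n$.

Round each degree to $\min(2n,\lfloor2n\,d_Q(u)/b\rfloor)$. A set of volume at least $b$ has rounded volume at least $n$. A set of rounded volume at least $n$ has volume at least $b/2$.

For each tree of Fact C and each pair of values for $|H|$ and $\sum_{u\in H}p_u$, minimize the tree cost over sets $H\ni s$ with those values for which both sides have rounded volume at least $n$. This is a dynamic program over the tree. A state records the side of the current subtree's root, the size, the label count and the two rounded volumes. All are polynomially bounded integers.

For the right tree and values, $H^*$ is feasible and has tree cost $O(\log n)\,\mathrm{cut}(H^*)$. The set found then has the same $\rho$ as $H^*$, and conductance $O(\log n)\,\mathrm{cut}(H^*)/b=O(\log n)\,\phi(H^*)$. Return the best candidate. □

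Recording one count per query label handles the quadratic density of [11] in the same way, in time $n^{O(|Q|)}\mathrm{poly}(n,\ell)$.

### 4.3 Connected Clusters

The objective of [1] allows disconnected answers. Cuts with a connectivity requirement were studied by Duan and Xu [7]. With access to $G$, we can enforce connectivity for clusters of small volume.

**Fact D** ([17], as corrected in [16]). *Given nonnegative node costs and prizes, a root and a quota, one can find in polynomial time a connected subgraph that contains the root and meets the quota, at $O(\log n)$ times the minimum cost.*

**Theorem 4.4.** *Let $\rho$ be the average label density. There are $\beta=O(\log^2n)$ and a polynomial-time algorithm that returns a connected $H\ni s$ with $f_Q(H)\ge f_Q(H^*)/(4\beta^2)$ for every connected $H^*\ni s$ with $\mathrm{vol}(H^*)\le\mathrm{vol}(V)/(2\beta)$.*

*Proof.* Guess $h=|H^*|$ and $a=\sum_{u\in H^*}p_u$. Also guess powers of two $b,c$ with $b\le\mathrm{vol}(H^*)<2b$ and $c/2<\mathrm{cut}(H^*)\le c$. Join a new node $o$ to each $u$ by an edge of weight $c/h+c\,d_Q(u)/b$. The cut of $S\subseteq V$ becomes
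$$\mathrm{cap}(S)=\mathrm{cut}(S)+c|S|/h+c\,\mathrm{vol}(S)/b ,$$
and $\mathrm{cap}(H^*)\le4c$.

Apply Fact C to this graph, taking each $C_e$ to be the side without $o$. The tree path from any node of $H^*$ to $o$ leaves $H^*$. Hence, in some tree, $H^*$ is covered by sets $C_e$ of total capacity $O(c\log n)$. Split every $C_e$ into its connected components in $G$. Capacity is additive over these components. Let $\mathcal C$ be the family of all components from all trees.

Build a graph on $\mathcal C\cup V$. A set costs its capacity, and a node of $V$ costs nothing. Join each node to the sets containing it, and join two sets if an edge of $G$ runs between them. Since $H^*$ is connected, its nodes and the covering components that meet it form a connected subgraph of cost $O(c\log n)$.

Apply Fact D twice with root $s$: once with prizes $p_u$ and quota $a$, and once with prizes $d_Q(u)$ and quota $b$. Sets have prize zero. Let $H$ be the union of all chosen sets and the cheapest set containing $s$. Then $H$ is connected and meets both quotas. By subadditivity, $\mathrm{cap}(H)\le\beta c$ with $\beta=O(\log^2n)$. Therefore
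$$\mathrm{cut}(H)\le\beta c,\qquad|H|\le\beta h,\qquad b\le\mathrm{vol}(H)\le\beta b\le\mathrm{vol}(V)/2 .$$
It follows that $f_Q(H)\ge ab/(\beta^2hc)\ge f_Q(H^*)/(4\beta^2)$. Return the best proper subset among $\{s\}$ and the candidates from all guesses. □

## 5 LOWER BOUNDS

This section answers three questions.

- Can a smaller index exist, perhaps of a different form (Section 5.1)?
- Does mixing in the original edges reduce the space needed (Section 5.2)?
- Can queries require all of their labels instead of any one (Section 5.3)?

### 5.1 Optimality of the Index

**Theorem 5.1.** *Let the motifs be the $r$-cliques of $G$, with unit weights. Let $\ell\ge r$ and $n\ge C\ell^{1+r\log_2r}/\varepsilon^2$, for a large constant $C$. Consider preserving within $1\pm\varepsilon$ all cuts of the motif graphs of all queries with $r$ labels. Even with one label per node:*

1. *some graph requires $\Omega(n\ell^{r-1}/\varepsilon^2)$ motifs in every reweighting;*
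2. *every data structure from which all these estimates can be recovered uses $\Omega(n\ell^{r-1}/\varepsilon^2)$ bits on some graph.*

We pack small bipartite gadgets, of the kind used for single graphs in [3], into a Ruzsa–Szemerédi-type design [20].

*Proof.* **Construction.** Put
$$t=\lfloor\ell/r\rfloor,\qquad d=\lceil r\log_2t\rceil,\qquad g=\max\big(1,\lfloor(100r\varepsilon)^{-2}\rfloor\big).$$
Fix an injection $h:[t]^r\to\{0,1\}^d$. For each $(i,j,z)\in[r]\times[t]\times\mathbb Z_r^d$, create a class of $g$ nodes with label $(i,j)$. We call $i$ its position.

For each type $\tau\in[t]^r$ and each $z$, the $r$ classes $(i,\tau_i,z+i\,h(\tau))$, $i\in[r]$, form a *block*. Between the first two classes of a block, place an arbitrary bipartite graph with $0/1$ matrix $X$. Join every other pair of its classes completely. Blocks of one type are disjoint.

**Every $r$-clique lies in one block.** Two classes in positions $i<i'$ share at most one block, because $(i'-i)h(\tau)\bmod r$ determines $\tau$. Suppose classes in positions $i<i'<i''$ are pairwise adjacent. The types $\tau^1,\tau^2,\tau^3$ of the three blocks involved satisfy
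$$(i'-i)h(\tau^1)+(i''-i')h(\tau^2)\equiv(i''-i)h(\tau^3)\pmod r .$$
All coordinates on both sides lie in $[0,r-1]$, so equality holds over the integers. A vertex of the cube is not a proper convex combination of two distinct vertices. Thus the three types agree, and so do the three blocks.

Consequently, the query $\{(i,\tau_i):i\in[r]\}$ activates exactly the cliques in the disjoint blocks of type $\tau$.

**Cuts reveal the gadget.** Fix a block and its query. Let $S$ and $T$ be subsets of its first and second classes, and let $X(S,T)$ be the corresponding sum of entries. Each edge of $X$ lies in $g^{r-2}$ cliques. A clique with $j$ nodes in a set contributes $j(r-j)$ to its cut. Hence, in the motif graph,
$$\mathrm{cut}(S)+\mathrm{cut}(T)-\mathrm{cut}(S\cup T)=2g^{r-2}X(S,T).\tag{5}$$
The three cuts sum to at most $4rg^r$. Their estimates therefore determine $X(S,T)$ within $2r\varepsilon g^2$.

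Suppose $g>1$. Let $Z$ be a real $g\times g$ matrix with $|Z(S,T)|\le4r\varepsilon g^2$ for all $S,T$. Suppose $m$ of its entries have absolute value at least $1$, with $m_i$ of them in row $i$. For a random sign vector $\xi$, Khintchine's inequality gives
$$\mathbb E\|Z\xi\|_1\ge\sum_i\sqrt{m_i/2}\ge m/\sqrt{2g}.$$
On the other hand, $\|Z\xi\|_1$ is a signed sum of four values $Z(S,T)$. Thus
$$m\le16\sqrt2\,r\varepsilon\,g^{5/2}\le g^2/4.\tag{6}$$

**Part 1.** Take every $X$ to be all ones. Given a valid reweighting, let $X'_{uv}$ be $g^{2-r}$ times the new weight of the cliques through $u$ and $v$. Identity (5) holds for $X'$ and the new cuts. Applying (6) to $X-X'$ shows that at least $3g^2/4$ entries of $X'$ are nonzero. So at least that many motifs are kept in each block.

**Part 2.** Suppose two graphs have the same stored data. By (6), their matrices differ in at most $g^2/4$ entries in each block. A Hamming ball of this radius has at most $2^{0.82g^2}$ elements. Counting the $2^{g^2}$ choices per block shows that $\Omega(g^2)$ bits per block are needed.

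If $g=1$, both conclusions are immediate, since the cut of the first node is nonzero exactly when the block's clique is present.

**Counting.** The construction has $n_0=rt\,r^dg=O(\ell^{1+r\log_2r}/\varepsilon^2)$ nodes and $t^rr^d$ blocks. The total is $\Omega(t^rr^dg^2)=\Omega(n_0\ell^{r-1}/\varepsilon^2)$. Take $\lfloor n/n_0\rfloor$ disjoint copies and add isolated nodes. □

All scores in this construction are $0$ or $1$. For edges and triangles, it therefore also shows that Theorem 3.4 is optimal up to logarithmic factors.

### 5.2 A Fixed Mixing Parameter

Theorem 5.1 concerns the pure motif graph, that is, $\lambda=1$. The factor $n\ell^2$ remains necessary for every fixed $\lambda>0$, even for coarse estimates.

**Theorem 5.2.** *Let $\lambda\in(0,1]$, $K\ge1$, $\ell\ge3$ and $n\ge4K\ell^4/\lambda$. A data structure that returns a value in $[d_Q(u),K\,d_Q(u)]$ for all $u$ and $Q$ uses $\Omega(n\ell^2)$ bits on some graph.*

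*Proof.* Let $g=\lceil K\ell^2/\lambda\rceil$. For each pair of labels $j<j'<\ell$, create a copy of $K_{g,g}$ whose sides have labels $j$ and $j'$. This uses at most $g\ell^2\le n/2$ nodes. Give every remaining node $u$ the label $\ell$, and join it completely to an arbitrary collection of the copies.

Take $Q=\{j,j',\ell\}$. If $u$ is not joined to the copy for $(j,j')$, then $d_Q(u)\le g\ell^2$. If it is, then $d_Q(u)\ge2\lambda g^2>Kg\ell^2$. The data structure thus reveals at least $\frac n2\binom{\ell-1}2$ freely chosen bits. □

### 5.3 Queries That Require All Labels

**Theorem 5.3.** *Let $3\mid\ell$ and $n\ge2^\ell$. Suppose a query selects the nodes that carry all of its labels. Preserving the cuts of every selected subgraph within any finite factor requires $n\,2^{\Omega(\ell)}$ bits.*

*Proof.* We use the familiar partition of a Kneser graph into induced matchings. Create a node for each $S\subseteq\mathbb L$ of size $\ell/3$, with labels $\mathbb L\setminus S$. Allow an edge between any two disjoint sets.

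For disjoint $S$ and $T$, the query $\mathbb L\setminus(S\cup T)$ selects the nodes contained in $S\cup T$. Among them, only $T$ can be adjacent to $S$. The cut of the single node $S$ therefore reveals whether that edge is present. Each node has $\binom{2\ell/3}{\ell/3}=2^{\Omega(\ell)}$ possible neighbors, and disjoint copies give the bound for $n$ nodes. □

## 6 CONCLUSION

For fixed $r$ and large $n$, a spectral index for all label-aware motif graphs has worst-case size $\Theta(n\ell^{r-1}/\varepsilon^2)$, however the labels overlap. The product weights of LAM make this possible, because they turn all queries into restrictions of one low-dimensional quadratic form.

Two cases remain open. Theorem 3.4 preserves the cuts of all label-induced subgraphs, and we do not know whether the same size suffices for their spectra. For a fixed $\lambda<1$, our lower bound matches the dependence on $n$ and $\ell$, but not the dependence on $\varepsilon$.
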